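\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\zz}{\mathbf{z}}
\begin{document}
\title{The exact convergence radius of the Gauss-Newton method\\ with nonzero residual under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gauss-Newton method for nonlinear least squares problems whose derivative satisfies a majorant condition. The best convergence radius under this condition is known when the residual at the solution is zero. We determine it for every residual. In three or more variables, every larger ball contains a starting point that falls into a cycle, for some problem with the same majorant function, the same residual norm and the same smallest singular value. We also obtain the largest ball on which the solution is the strict minimizer.
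\end{abstract}

\section{Introduction}\label{sec:int}
Let $\Omega\subset\R^n$ be open, $m\ge n$, and let $F:\Omega\to\R^m$ be continuously differentiable. For the nonlinear least squares problem
\begin{equation}\label{eq:p}
\min\ \tfrac12\|F(x)\|^2,
\end{equation}
the Gauss-Newton method generates, from a point $x_0\in\Omega$, the sequence
\begin{equation}\label{eq:GN}
x_{k+1}=G_F(x_k),\qquad G_F(x):=x-[F'(x)^TF'(x)]^{-1}F'(x)^TF(x).
\end{equation}
Let $x_*$ be a solution at which $F'$ has full rank, let $c=\|F(x_*)\|$, and let $1/\beta$ be the smallest singular value of $F'(x_*)$. If $F'$ is $K$-Lipschitz, the classical theory gives convergence from some neighborhood of $x_*$ when $c\beta^2K<1$; see \cite[Section 10.2]{DS}. We ask how large that neighborhood is.

For Newton's method the best radius is given in \cite{TW}, and in \cite{Wang} under generalized Lipschitz conditions. Convergence balls for the Gauss-Newton method were obtained by Dedieu and Shub \cite{DSh}, Li, Zhang and Jin \cite{LZJ}, and Chen and Li \cite{CL}. The work closest to ours is that of Ferreira, Gon\c calves and Oliveira \cite{FGO}. Their Theorem 7 gives a radius in terms of a majorant function $f$, provided that $\sqrt2c\beta^2D^+f'(0)<1$. The factor $\sqrt2$ comes from Wedin's bound \cite{Wedin} for pseudoinverses. The radius is called optimal there, but the example that supports this has $c=0$. Later work removed the convexity of $f'$ when $c=0$ \cite{G}, enlarged the ball by means of center conditions and restricted domains \cite{AAM,ACG}, and treated proximal versions \cite{BG,SV}. The recent optimality results of \cite{YG} concern the oracle complexity of regularized methods. To our knowledge, the best radius of \eqref{eq:GN} for a prescribed $c>0$ has not been determined.

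The purpose of this paper is to determine it, under the majorant condition of \cite{FGO} and from the same data $f$, $\beta$, $c$. The answer has the form $\Phi^{-1}(\bar\rho)$, because the first step must be treated differently from the others. The method decreases the norm $\beta\|F'(x_*)(x-x_*)\|$ as long as this norm is smaller than a number $\bar\rho$. The function $\Phi$ bounds this norm after one step in terms of the Euclidean error before the step. We show that a single problem can be nearly extremal for both estimates.

We proceed in the following order. Sect.~\ref{sec:not} fixes notation and collects auxiliary facts. Sect.~\ref{sec:main} contains the main theorem. The scalar functions in it are studied in Sect.~\ref{sec:maj} and related to $F$ in Sect.~\ref{sec:rel}. Optimality and uniqueness are treated in Sect.~\ref{sec:opt}, and the proof is completed in Sect.~\ref{sec:proof}. Sect.~\ref{sec:sp} gives two special cases.

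\subsection{Notation and auxiliary results}\label{sec:not}
Vectors carry the Euclidean norm and matrices the operator norm. We write $B(a,\delta)$ and $B[a,\delta]$ for open and closed balls, $e_j$ for the coordinate vectors, $\hat x=x/\|x\|$, and $\angle(x,y)\in[0,\pi]$ for the angle between two vectors. If $A$ has full column rank, $A^\dagger=(A^TA)^{-1}A^T$. The right derivative is denoted by $D^+$.

We identify $\C$ with $\R^2$, and with the plane of the first two coordinates in $\R^3$ and $\R^4$. Thus $\langle z,w\rangle=\re(\bar zw)$. For $a,q\in\C$, the real $2\times2$ matrix with columns $a,q$ is $[a\ q]$. Put
\[
N(w,\mu):=\max\{|w+i\mu|,\,|w-i\mu|\},\qquad w,\mu\in\C .
\]

\begin{lemma}[Kirszbraun \cite{K}]\label{l:K}
A $1$-Lipschitz map from a subset of $\R^k$ to $\R^l$ has a $1$-Lipschitz extension to $\R^k$.
\end{lemma}

\begin{proposition}\label{p:N}
The maximum of $\langle a,\mu\rangle+\langle q,w\rangle$ subject to $\|[a\ q]\|\le1$ is $N(w,\mu)$. If $\mu\neq0$, the maximizers are the convex combinations of the pairs
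\[
q=(w+is\mu)/N(w,\mu),\qquad a=-isq,
\]
where $s\in\{-1,1\}$ satisfies $|w+is\mu|=N(w,\mu)$.
\end{proposition}
\begin{proof}
The extreme points of the constraint set are the orthogonal matrices, for which $|q|=1$ and $a=-isq$ with $s=\pm1$. At such a point the objective equals $\langle q,w+is\mu\rangle$.
\end{proof}

\begin{proposition}\label{p:trig}
If $\alpha,\phi_0,\phi\in[0,\pi/2)$ and $2\tan(\alpha/2)\le\tan\phi_0$, then $\cos\phi_0\cos\phi\le\cos((\alpha+\phi)/2)$.
\end{proposition}
\begin{proof}
Let $u=\tan(\alpha/2)$ and $v=\tan(\phi/2)$, so that $u,v\in[0,1)$. Then $\cos\phi_0\le(1+4u^2)^{-1/2}\le1/(1+u^2)$ and
\[
\cos\phi=\frac{1-v^2}{1+v^2}\le\frac{(1-uv)(1+uv)}{1+v^2}\le(1-uv)\sqrt{\frac{1+u^2}{1+v^2}} .
\]
The product of the two bounds is $\cos((\alpha+\phi)/2)$.
\end{proof}

\section{Local analysis for the Gauss-Newton method}\label{sec:main}
We first state the result and compare it with that of \cite{FGO}. Its proof occupies the four subsections that follow.

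\begin{theorem}\label{th:main}
Let $\Omega\subseteq\R^n$ be open, $m\ge n$, $F:\Omega\to\R^m$ of class $C^1$, and $0<R\le\infty$. Let $x_*\in\Omega$ be a point where $F'(x_*)$ has full rank and $F'(x_*)^TF(x_*)=0$. Put
\[
c:=\|F(x_*)\|,\qquad\beta:=\|F'(x_*)^\dagger\|,\qquad\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}.
\]
Assume that a $C^1$ function $f:[0,R)\to\R$ satisfies
\begin{equation}\label{eq:MH}
\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
for $\tau\in[0,1]$ and $x\in B(x_*,\kappa)$, together with
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing;
\item[{\bf h3)}] $c\,\beta^2D^+f'(0)<1$.
\end{itemize}
Let $b:=\beta c$, $\omega(t):=\beta[f'(t)+1]$, $\varepsilon(t):=\beta[tf'(t)-f(t)]$ and $\nu:=\sup\{t\in[0,R):\omega(t)<1\}$. For $t\in[0,\nu)$ define, with $z,p,\xi,\mu\in\C$,
\begin{align*}
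\Phi(t)&:=\max\{\re z:\ |z-ib|\le\varepsilon(t)+\omega(t)|z|\},\\
D_t(p)&:=\Big[t^2+b^2-\big(t\re p+b\sqrt{1-|p|^2}\,\big)^2\Big]^{1/2},\\
\Lambda(t)&:=\max_{|\xi|=1,\ |p|\le1}\ \inf_{\mu}\ \Big\{\int_0^tN(t+u\xi,\mu)\,d\omega(u)-\langle\mu,p\rangle-D_t(p)\Big\}.
\end{align*}
Then the constants
\[
\bar\rho:=\sup\{t\in(0,\nu):\Lambda(t)<0\},\quad\bar r:=\min\{\kappa,\bar\rho\},\quad r:=\sup\{t\in(0,\bar r):\Phi(t)<\bar r\}
\]
are positive, and the following statements hold.
\begin{itemize}
\item[{\bf a)}] For every $x_0\in B(x_*,r)$ the sequence \eqref{eq:GN} is well defined, stays in $B(x_*,\bar r)$ and converges to $x_*$. For all $k\ge0$,
\begin{equation}\label{eq:rate}
\|x_{k+1}-x_*\|\le\beta\|F'(x_*)(x_{k+1}-x_*)\|\le\Phi(\|x_k-x_*\|).
\end{equation}
\item[{\bf b)}] If $\bar\rho<\kappa$, then $r=\Phi^{-1}(\bar\rho)$, and this is the best possible radius for the given $f$, $\beta$ and $c$. Precisely, let $r'>r$, $n\ge3$ and $m>n$. There is a function from $B(0,R)\subset\R^n$ to $\R^m$ that satisfies the hypotheses at $x_*=0$ with the same $f$, $\beta$, $c$, and a point $x_0\in B(0,r')$ whose Gauss-Newton sequence falls into a cycle of period two.
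\item[{\bf c)}] We have $\|F(x)\|>c$ for $0<\|x-x_*\|<\sigma$, where
\[
0<\sigma:=\sup\{t\in(0,\kappa):\ \beta^2[f(t)+t][f(t)+t+2c]<t^2\}.
\]
Thus $x_*$ is the only solution of \eqref{eq:p} restricted to $B(x_*,\sigma)$. If $\sigma<\kappa$, no larger radius gives this inequality for all functions with the given $f$, $\beta$, $c$.
\end{itemize}
\end{theorem}

\begin{remark}\label{r:comp}
In this notation the one-step bound of \cite{FGO} is $(\varepsilon+\sqrt2\,b\omega)/(1-\omega)$. Proposition~\ref{p:Phi} gives
\begin{equation}\label{eq:simple}
\Phi(t)\le\frac{\varepsilon(t)}{1-\omega(t)}+\frac{b\,\omega(t)}{1-\omega(t)^2}.
\end{equation}
By Proposition~\ref{p:Lam}, every $t<\kappa$ with $\Phi(t)<t$ satisfies $t\le r$, and by \eqref{eq:rate} the ball $B(x_*,t)$ is then invariant. So our radius is at least that of \cite{FGO}. It is strictly larger whenever $c>0$ and the radius of \cite{FGO} is smaller than $\kappa$. For $c=0$ the two agree. Since $2[f(t)+t]\le t[f'(t)+1]$, the ball in {\bf c} also contains the uniqueness ball of \cite{FGO}, and the additional hypothesis $2c\beta^2D^+f'(0)<1$ made there is not needed.
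\end{remark}

\begin{remark}
Condition {\bf h3} cannot be weakened. If it fails, the function $F(x)=c\,(\sin(x/b),\cos(x/b))$ satisfies \eqref{eq:MH} at $x_*=0$ with the given $\beta$ and $c$, and $G_F$ is the identity.
\end{remark}

For the rest of this section the hypotheses of Theorem~\ref{th:main} are in force. Replacing $F$ by $\beta F(x_*+\cdot)$ only translates the iterates. We may therefore suppose, with $A:=F'(0)$, that
\[
x_*=0,\qquad\|A^\dagger\|=1,\qquad\|F(0)\|=b,\qquad A^TF(0)=0,
\]
and that \eqref{eq:MH} reads
\begin{equation}\label{eq:M}
\|F'(x)-F'(\tau x)\|\le\omega(\|x\|)-\omega(\tau\|x\|).
\end{equation}

\subsection{The majorant function}\label{sec:maj}
The function $\omega$ is convex and strictly increasing, $\omega(0)=0$ and $bD^+\omega(0)<1$. We write $\omega'$ for its left derivative, which is positive, nondecreasing and lower semicontinuous on $(0,R)$. By convexity, $\omega(t)/t$, $\omega(t)-\omega(\tau t)$ and $\varepsilon(t)/t$ are nondecreasing in $t$, and
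\begin{equation}\label{eq:eps}
\tfrac12t\,\omega(t)\le\varepsilon(t)=\int_0^tu\,d\omega(u)\le\tfrac12t^2\omega'(t).
\end{equation}

\begin{proposition}\label{p:Phi}
With $\omega=\omega(t)$ and $\varepsilon=\varepsilon(t)$,
\[
\Phi(t)=\frac1{1-\omega^2}\ \max_{0\le s\le1}\Big\{\varepsilon\sqrt{1-s^2}+\omega\sqrt{b^2+\varepsilon^2+2b\varepsilon s}\Big\}.
\]
Consequently \eqref{eq:simple} holds, and $\Phi(t)/t$ is continuous and strictly increasing on $(0,\nu)$, with limit $bD^+\omega(0)<1$ at $0$.
\end{proposition}
\begin{proof}
We have $|z-ib|\le\varepsilon+\omega|z|$ if and only if $|z-\zeta|\le\omega|z|$ for some $\zeta$ with $|\zeta-ib|\le\varepsilon$. For fixed $\zeta$, these $z$ form the disc with center $\zeta/(1-\omega^2)$ and radius $\omega|\zeta|/(1-\omega^2)$. It remains to maximize $\re\zeta+\omega|\zeta|$. This can be done over the points $\zeta=ib+\varepsilon(\sqrt{1-s^2}+is)$, $s\in[0,1]$, which gives the formula. The other claims follow from it and from the monotonicity properties above.
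\end{proof}

To study $\Lambda$ we use another description of it. A \emph{control} is a measurable pair $(a,q):[0,t]\to\C^2$ with $\|[a(u)\ q(u)]\|\le1$. For a control put
\[
p:=\int_0^ta\,d\omega,\qquad I_t(q):=t\re\int_0^tq\,d\omega+\Big|\int_0^tuq\,d\omega\Big|,\qquad J_t(a,q):=I_t(q)-D_t(p).
\]

\begin{proposition}\label{p:dual}
For $t\in(0,\nu)$, $\Lambda(t)$ is the maximum of $J_t$ over all controls. There is a maximizer with $\re p\ge0$, and every maximizer has $I_t(q)>0$.
\end{proposition}
\begin{proof}
The controls form a convex, weak$^*$ compact set, on which $J_t$ is weak$^*$ continuous. Fix $\xi$, and let $Q(p)$ be the maximum of $\int_0^t\langle q,t+u\xi\rangle\,d\omega$ over the controls with a given $p$ (and $-\infty$ if there is none). Then $Q$ is concave and upper semicontinuous. By Proposition~\ref{p:N},
\[
\max_p\{Q(p)+\langle\mu,p\rangle\}=\int_0^tN(t+u\xi,\mu)\,d\omega .
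\]
A closed proper convex function equals its biconjugate \cite[Theorem 12.2]{Rock}. Hence the infimum in the definition of $\Lambda$ is $Q(p)-D_t(p)$. Maximizing over $\xi$ and $p$ proves the first claim.

If $\re p<0$, replacing $a$ by $-a$ does not increase $D_t(p)$. Finally, given $a$, choose measurably a unit vector $\tilde q(u)\perp a(u)$ in $\{\re z>0\}\cup\{i\}$. Then $(a,\tilde q)$ is a control and $I_t(\tilde q)>0$.
\end{proof}

\begin{proposition}\label{p:Lam}
Let $t\in(0,\nu)$. If $\Lambda(t)\ge0$, then $\Phi(t)\ge t$ and $\Lambda>0$ on $(t,\nu)$. Consequently $\bar\rho>0$ and $\Lambda<0$ on $(0,\bar\rho)$. If $\bar\rho<R$, then
\[
\omega(\bar\rho)\le2/3,\qquad\bar\rho<\nu,\qquad\Lambda(\bar\rho)=0,\qquad\Phi(\bar\rho)\ge\bar\rho .
\]
\end{proposition}
\begin{proof}
Let $\Lambda(t)\ge0$, and take a maximizer with $\re p=\sin\alpha$, $\alpha\in[0,\pi/2)$. Then $D_t(p)\ge t\cos\alpha-b\sin\alpha$. Put $\lambda=b+t\tan\alpha$ and $z=t+i\lambda$. Since $t\re q+\lambda\re a\le|z|$,
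\[
0\le J_t(a,q)\le\omega(t)|z|-\lambda\sin\alpha+\varepsilon(t)-t\cos\alpha+b\sin\alpha=\omega(t)|z|+\varepsilon(t)-|z-ib|.
\]
Hence $\Phi(t)\ge t$.

Next let $l>1$ and $lt<\nu$. Write $p=h/\sqrt{1+|h|^2}$, so that
\[
D_t(p)^2=\frac{|t-bh|^2+t^2(\im h)^2}{1+|h|^2}.
\]
The point $\tilde p=lh/\sqrt{1+l^2|h|^2}$ equals $l'p$ for some $l'\in(0,l]$. The last formula shows that $D_{lt}(\tilde p)\le l^2D_t(p)$, strictly unless $D_t(p)=0$. On $[0,lt]$ consider the control
\[
(\tilde a,\tilde q)(u)=\frac{\omega'(u/l)}{\omega'(u)}\Big(\frac{l'}{l}\,a(u/l),\ q(u/l)\Big).
\]
It has $\int\tilde a\,d\omega=\tilde p$ and $I_{lt}(\tilde q)=l^2I_t(q)>0$. Therefore $\Lambda(lt)>0$.

By Proposition~\ref{p:Phi}, $\Phi(t)<t$ for small $t$. So $\bar\rho>0$, and $\Lambda<0$ on $(0,\bar\rho)$. The control $a=0$, $q=1$ and \eqref{eq:eps} give
\begin{equation}\label{eq:low}
\Lambda(t)\ge t\omega(t)+\varepsilon(t)-t\ge t\,\big(\tfrac32\omega(t)-1\big).
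\end{equation}
Thus $\omega<2/3$ on $(0,\bar\rho)$. Also, $\Lambda$ is continuous, because $J_t(a,q)$ is continuous in $t$ uniformly over the controls. The remaining claims follow.
\end{proof}

\subsection{Relationship of the majorant function with the nonlinear function}\label{sec:rel}
Let $0<t=\|x\|<\min\{\nu,\kappa\}$, and put
\[
B:=F'(x),\qquad E:=F'(x)x-F(x)+F(0).
\]
By \eqref{eq:M}, the map $u\mapsto F'(u\hat x)$ is Lipschitz on $[0,t]$, with derivative $\omega'(u)V(u)$, where $\|V(u)\|\le1$. Integrating,
\begin{equation}\label{eq:BE}
B=A+\int_0^tV\,d\omega,\qquad E=\int_0^tu\,V(u)\hat x\,d\omega(u).
\end{equation}
In particular $\|B-A\|\le\omega(t)<1$ and $\|E\|\le\varepsilon(t)$. So $B$ has full rank, and $y=G_F(x)$ is the unique solution of the normal equation
\begin{equation}\label{eq:normal}
B^TL=0,\qquad L:=F(0)-E+By .
\end{equation}

\begin{lemma}\label{l:first}
If $\|x\|<\min\{\nu,\kappa\}$, then $\|G_F(x)\|\le\|AG_F(x)\|\le\Phi(\|x\|)$.
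\end{lemma}
\begin{proof}
The first inequality holds because $\|A^\dagger\|=1$. For the second we may assume $x\ne0$ and $y=G_F(x)\ne0$. By \eqref{eq:normal}, $L\perp B\hat y$. Let $\lambda=\|L\|/\|B\hat y\|$, and embed $\R^m$ in $\C^m$ by a real-linear isometry under which $L=-i\lambda B\hat y$. With $z=\|y\|+i\lambda$, the definition of $L$ becomes
\[
F(0)+zA\hat y=E-z(B-A)\hat y .
\]
Let $s=\|A\hat y\|\ge1$. The right side has norm at most $\varepsilon(t)+\omega(t)|sz|$. In the real inner product, $A\hat y$ is orthogonal to $F(0)$ and to $iA\hat y$. Hence
\[
\|F(0)+zA\hat y\|^2=s^2\|y\|^2+\|F(0)+i\lambda A\hat y\|^2\ge s^2\|y\|^2+(s\lambda-b)^2=|sz-ib|^2 .
\]
Therefore $\|Ay\|=\re(sz)\le\Phi(t)$.
\end{proof}

\begin{remark}
This proof uses only the bounds on $\|B-A\|$ and $\|E\|$. If a smaller center majorant $\|F'(x)-A\|\le\omega_0(\|x\|)$ is known, as in the approach of \cite{AAM,ACG}, the lemma and \eqref{eq:simple} hold with $\omega_0$ in place of $\omega$ and with the same $\varepsilon$.
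\end{remark}

The next lemma uses the well-known invariance of the method under linear changes of variables.

\begin{lemma}\label{l:desc}
If $0<\|Ax\|<\bar r$, then $\|AG_F(x)\|<\|Ax\|$.
\end{lemma}
\begin{proof}
Let $S=(A^TA)^{-1/2}$. Since $\|S\|=1$ and $\omega(t)-\omega(\tau t)$ is nondecreasing, $F\circ S$ satisfies \eqref{eq:M} on $B(0,\kappa)$. Moreover $G_{F\circ S}(S^{-1}x)=S^{-1}G_F(x)$ and $\|S^{-1}x\|=\|Ax\|$. So we may assume $A^TA=I$. Appending a zero component to $F$, we may also assume $m>n$.

Let $t=\|x\|$ and $y=G_F(x)$, and suppose that $\|y\|\ge t$. Multiplying the nonlinear part of $F$ by a factor in $[0,1]$ preserves the hypotheses, and the factor $0$ gives $y=0$. By continuity we may assume $\|y\|=t$.

Choose a unit vector $\nn$ with $B^T\nn=0$, $L\in\R\nn$ and $\langle A^T\nn,y\rangle\ge0$. Write
\[
F(0)+Ay=C\nn+D\zz,
\]
where $\zz\perp\nn$ is a unit vector and $D\ge0$. Identify the span of $x$ and $y$ with a subspace of $\C$ so that $y=t$. Let $a(u)$ and $q(u)$ be the orthogonal projections of $-V(u)^T\nn$ and $-V(u)^T\zz$ on this span. Then $(a,q)$ is a control.

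From $B^T\nn=0$ and \eqref{eq:BE}, $p=\int a\,d\omega$ is the projection of $A^T\nn$. Since $A$ is an isometry and $F(0)$ is orthogonal to its range,
\[
|C|\le t\re p+b\sqrt{1-\|A^T\nn\|^2}\le t\re p+b\sqrt{1-|p|^2}.
\]
As $C^2+D^2=t^2+b^2$, we get $D\ge D_t(p)$. On the other hand, $\langle\zz,L\rangle=0$ reads
\[
D=\int_0^t\langle q,y-u\hat x\rangle\,d\omega,
\]
and the right side is at most $I_t(q)$. Thus $\Lambda(t)\ge J_t(a,q)\ge0$, which contradicts $t<\bar\rho$.
\end{proof}

\subsection{Optimal ball of convergence and uniqueness}\label{sec:opt}
As in \cite{Wang,FGO}, optimality is proved by producing a cycle. For $b>0$ we first choose the function $V$ of \eqref{eq:BE} on three rays, and then construct a function on the whole ball from these data. The angle estimates in the first two lemmas make this construction possible.

\begin{lemma}\label{l:cycle}
Let $b>0$, $t=\bar\rho<R$ and $\gamma=\arctan(b/t)$. There are $x,y\in\C$ with $|x|=|y|=t$ and $\phi:=\angle(-x,y)\in(0,\pi/2)$, and a measurable family of linear isometries $V(u):\C\to\R^3$, $u\in[0,t]$, with the following properties.
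\begin{itemize}
\item[{\bf i)}] If $A$ is the inclusion $\C\to\R^3$, $F(0)=be_3$, and $B,E$ are given by \eqref{eq:BE}, then \eqref{eq:normal} holds.
\item[{\bf ii)}] $\angle(V(u)\hat x,y)\le\gamma+\phi$ for almost every $u$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: definition of $V$.} Take a maximizing control with $\re p\ge0$, and a unit $\xi$ with $\int uq\,d\omega=|\int uq\,d\omega|\,\xi$. Put
\[
y=t,\quad x=-t\xi,\quad w(u)=y+u\xi,\quad P=y+be_3,\quad\nn=p+n_3e_3,\quad n_3=\sqrt{1-|p|^2}.
\]
Then $P=C\nn+D\zz$, where $\zz\perp\nn$ is a unit vector, $C>0$ and $D=D_t(p)$. Since $\Lambda(t)=0$, we have $D=I_t(q)=\int\langle q,w\rangle\,d\omega>0$. Define
\[
V(u)h=-\langle a(u),h\rangle\nn-\langle q(u),h\rangle\zz .
\]
Then $B^T\nn=p-\int a\,d\omega=0$. The vector $L=P+\int Vw\,d\omega$ lies in the span of $\nn$ and $\zz$, and $\langle\zz,L\rangle=0$. This proves {\bf i}.

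\emph{Step 2: the optimality condition.} Our control maximizes $\int\langle q,w\rangle\,d\omega-D_t(\int a\,d\omega)$ over a convex set, so it maximizes the linearization of this functional. Hence $\langle a,\mu\rangle+\langle q,w\rangle=N(w,\mu)$ almost everywhere, where
\begin{equation}\label{eq:mu}
\mu=-\nabla D_t(p)=\frac CD\Big(y-\frac b{n_3}\,p\Big).
\end{equation}
Here $\mu\ne0$, because $P$ is not parallel to $\nn$. Thus $N(w,\mu)>|w|$, which forces $\langle a,\mu\rangle>0$. It follows that $\langle p,\mu\rangle>0$, and then $\langle y,\mu\rangle>0$ by \eqref{eq:mu}.

Apply one orthogonal transformation of $\C$ to all these objects, so that
\[
\mu=\lambda>0,\qquad y=te^{-i\theta}=y_1-iy_2,\qquad0\le\theta<\pi/2 .
\]
Write $w=w_1+iw_2$. By \eqref{eq:mu},
\begin{equation}\label{eq:pp}
\re p=\sin\alpha\ \text{ with }\alpha\in(0,\pi/2),\qquad\im p=-n_3y_2/b\le0 .
\end{equation}
Where $w_2(u)\ne0$, let $s(u)$ be its sign. There Proposition~\ref{p:N} gives
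\begin{equation}\label{eq:aq}
q=\frac{w+is\lambda}{|w+is\lambda|},\qquad a=-isq .
\end{equation}

\emph{Step 3: the affine function $w_2$ changes sign in $(0,t)$.} Suppose first that $w_2\equiv0$. Then $y=t$, $\xi=\pm1$ and $\im p=0$. By Proposition~\ref{p:N},
\[
q=(w+is\lambda)/N,\qquad a=(\lambda-isw)/N,\qquad N=\sqrt{w^2+\lambda^2},
\]
for some function $s$ with values in $[-1,1]$. The functions $w(u)=t\pm u$ and $u$ are linearly independent. So there is $\tilde s$, with values in $[-1,1]$, such that $\int\tilde sw/N\,d\omega=0\ne\int\tilde su/N\,d\omega$. Replacing $s$ by $\tilde s$ preserves $p$ and $\re q$, and adds a nonzero imaginary part to the real number $\int uq\,d\omega$. This increases $J_t$, which is impossible.

Suppose next that $w_2$ has a constant sign $s$ on $(0,t)$. Then $sw_2(0)\ge0$, so $z=y+is\lambda$ satisfies $|z|>t$. Since $q=(z+u\xi)/|z+u\xi|$ and $\int uq\,d\omega\in\R\xi$, we have $z\in\R\xi$. Hence $q\equiv z/|z|$ and $\im p=-s\,\omega(t)y_1/|z|\neq0$. For $s=-1$ this contradicts \eqref{eq:pp}. For $s=1$ we have $y_2=0$, and it again contradicts \eqref{eq:pp}.

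Thus $0<y_2<t\im\xi$. With $u_0=y_2/\im\xi$, we have $s=-1$ on $U_-=[0,u_0)$ and $s=1$ on $U_+=(u_0,t]$. By \eqref{eq:aq}, $V(u)$ is an isometry (after a change on a null set).

\emph{Step 4: $\phi<\pi/2$.} Since $\im\xi>\sin\theta$, we have $|\re\xi|<\cos\theta$, so $0<w_1\le2y_1$ on $[0,t]$. Therefore
\[
q=e^{is\psi},\qquad\tan\psi=(\lambda+|w_2|)/w_1,\qquad0<\psi<\pi/2 .
\]
In particular $\re\int uq\,d\omega>0$. So $\xi=e^{i\eta}$ with $\theta<\eta<\pi/2$, and $\phi=\eta+\theta$.

The function $\im(q\bar\xi)$ is negative on $U_-$ and has constant sign on $U_+$, while $\int u\im(q\bar\xi)\,d\omega=0$. Hence $\psi>\eta$ on $U_+$. By \eqref{eq:mu}, $\im(\bar yp)<0$. By \eqref{eq:aq}, $\im(\bar ya)=-st\cos(\psi+s\theta)$. Consequently
\[
\int_{U_+}\cos(\psi+\theta)\,d\omega>\int_{U_-}\cos(\psi-\theta)\,d\omega>0 .
\]
So $\psi+\theta<\pi/2$ somewhere in $U_+$. This gives $\phi<\pi/2$ and $\theta<\pi/4$.

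\emph{Step 5: proof of {\bf ii}.} By \eqref{eq:mu}, $P=(b/n_3)\nn+(D\lambda/C)e_1$. In the plane spanned by $e_1$ and $\nn$, measure polar angles from $e_1$ towards $\nn$. The vectors $\nn$, $\zz$ and $P$ have polar angles $\pi/2-\alpha$, $-\alpha$ and $\gamma'\in(0,\pi/2-\alpha)$, where $\tan\gamma'=\sqrt{b^2+y_2^2}/y_1$. The vector
\[
V(u)\hat x=\sin(\psi-s\eta)\,\nn+\cos(\psi-s\eta)\,\zz
\]
has polar angle $\psi-\alpha-s\eta$.

Taking the inner product of $P$ with $\zz$ gives $\lambda\cos\alpha=C=\|P\|\sin(\alpha+\gamma')$. Since $y_1=\|P\|\cos\gamma'$,
\[
\Delta:=\lambda/y_1=\tan\alpha+\tan\gamma' .
\]
We claim that
\begin{equation}\label{eq:psi}
\Delta/2\le\tan\psi\le\Delta-s\tan\theta .
\end{equation}
The lower bound follows from $w_1\le2y_1$. On $U_-$ the upper bound follows from $|w_2|\le y_2$ and $w_1\ge y_1$. On $U_+$, $\tan\psi$ is a weighted mean of $\Delta-\tan\theta$ and $\tan\eta$, and it exceeds $\tan\eta$. This proves \eqref{eq:psi}.

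Now $\int\sin\psi\,d\omega=\sin\alpha$ and $\int s\cos\psi\,d\omega=-\im p\ge0$. Using \eqref{eq:psi} and $|\int e^{i\psi}d\omega|\le\omega(t)\le2/3$, we obtain
\[
\sin\alpha\le\Delta\int_0^t\cos\psi\,d\omega\le\Delta\sqrt{4/9-\sin^2\alpha}\le\tfrac23\Delta\cos\alpha .
\]
So $\tan\alpha\le2\Delta/3$ and $\tan\gamma'\ge\Delta/3$. Also $y_1\ge t/\sqrt2$, and $y_2\le b$ by \eqref{eq:pp} and $|p|\le2/3$. Hence $\tan\gamma'\le2\tan\gamma$. Altogether,
\[
\tan\alpha\le\Delta/2+\Delta/6\le\tan\psi+\tan\gamma,\qquad\tan\psi\le\tan\alpha+\tan\gamma'+\tan\theta .
\]
Since $\arctan$ is subadditive on $[0,\infty)$, we get $-\gamma\le\psi-\alpha\le\gamma'+\theta$. The polar angle of $V(u)\hat x$ therefore lies in $[-\gamma-\eta,\ \gamma'+\phi]$.

Recall that $\angle(e_1,y)=\theta$ and $\angle(P,y)=\gamma$. If the polar angle is negative, $V(u)\hat x$ is within $\gamma+\eta$ of $e_1$. If it exceeds $\gamma'$, then $V(u)\hat x$ is within $\phi$ of $P$. Otherwise $V(u)\hat x$ is a nonnegative combination of $e_1$ and $P$, so it is within $\max\{\theta,\gamma\}$ of $y$. In each case {\bf ii} follows.
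\end{proof}

We now add a first step that enters the cycle. It uses a third variable with a large singular value. For $M\ge1$ let $A_M:\R^3\to\R^4$ be given by $A_M(h_1,h_2,h_3)=(h_1,h_2,0,Mh_3)$.

\begin{lemma}\label{l:rays}
Let $b>0$, $t=\bar\rho<R$ and $t_0=\Phi^{-1}(t)$. There are $x_0,x_1,x_2\in\R^3$, of norms $t_0,t,t$, and measurable $V_j:[0,\|x_j\|]\to\R^{4\times3}$ with $\|V_j\|=\|V_j\hat x_j\|=1$, such that the following hold.
\begin{itemize}
\item[{\bf i)}] $\langle x_1,x_0\rangle<0$, $\langle x_1,x_2\rangle<0$, $\chi:=\angle(x_0,x_2)\in(0,\pi/2)$, and $\angle(V_0(u)\hat x_0,V_2(u')\hat x_2)\le2\chi$ for almost all $u,u'$.
\item[{\bf ii)}] Let $Z_j=\int V_j\,d\omega$, $E_j=\int uV_j\hat x_j\,d\omega$ and $B_j=A_M+Z_j$. There is $c_0\in\R$ such that, for every $M\geq1$,
\begin{gather*}
B_0^T\big(be_3-E_0-c_0M^{-1}e_4+B_0x_1\big)=0,\\
B_1^T(be_3-E_1+B_1x_2)=0,\qquad B_2^T(be_3-E_2+B_2x_1)=0 .
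\end{gather*}
\end{itemize}
\end{lemma}
\begin{proof}
Take $x_2=x$, $x_1=y$ and $V_2=V$ from Lemma~\ref{l:cycle}, with $V_2e_3=0$ and zero fourth row. Let $S$ be the reflection of $\C$ that exchanges $x_1$ and $x_2$, extended by the identity in the other coordinates. Put $V_1=SV_2S$. The last two equations in {\bf ii} then hold.

Write $\omega_0=\omega(t_0)$ and $\varepsilon_0=\varepsilon(t_0)$. Since $\Phi(t_0)=t$, the function
\[
\lambda\mapsto|t+i\lambda-ib|-\omega_0|t+i\lambda|-\varepsilon_0
\]
has minimum value $0$ on $\R$. Let $\lambda$ be a minimizer; comparison with $-\lambda$ shows that $\lambda\ge0$. Put $z=t+i\lambda$, $\phi_0=\arg z$ and $\alpha_0=\arg(z-ib)$. Stationarity gives $\sin\alpha_0=\omega_0\sin\phi_0\geq0$. So $\lambda\ge b$, $\phi_0\in(0,\pi/2)$ and $\tan\phi_0=\tan\alpha_0+\tan\gamma$. Moreover
\[
t\cos\alpha_0-b\sin\alpha_0=|z-ib|-\lambda\sin\alpha_0=\varepsilon_0+\omega_0(|z|-\lambda\sin\phi_0)>0,
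\]
that is, $\alpha_0+\gamma<\pi/2$. With $\zeta=-e^{i(\alpha_0-\phi_0)}$ we have $z(1+\omega_0\zeta)=ib+\varepsilon_0e^{i\alpha_0}$.

Define isometries $\iota:\C\to\R^3$ and $\jmath:\C\to\R^4$ by
\[
\iota(h)=(\re h)\hat x_1+(\im h)e_3,\qquad\jmath(h)=(\re h)\hat x_1-(\im h)e_3 .
\]
Let $x_0=-t_0\,\iota(e^{i\phi_0})$. Let $V_0$ be the constant matrix with $V_0\iota(h)=\jmath(\zeta h)$ and $V_0(i\hat x_1)=0$. Then $V_0\hat x_0=\jmath(e^{i\alpha_0})$, and
\[
L_0:=be_3-E_0+B_0x_1=\jmath\big(-ib-\varepsilon_0e^{i\alpha_0}+t(1+\omega_0\zeta)\big)=\jmath\big(-i\lambda(1+\omega_0\zeta)\big).
\]
Both $L_0$ and $e_4$ are orthogonal to $B_0\hat x_1=\jmath(1+\omega_0\zeta)$ and to $B_0(i\hat x_1)=i\hat x_1$. Since $B_0e_3=Me_4+\omega_0V_0e_3$, the first equation in {\bf ii} holds with $c_0=\omega_0\langle V_0e_3,L_0\rangle$.

Finally, $\langle\hat x_1,\hat x_0\rangle=-\cos\phi_0$, $\langle\hat x_1,\hat x_2\rangle=-\cos\phi$ and $\cos\chi=\cos\phi_0\cos\phi$. By convexity of the tangent, $2\tan((\alpha_0+\gamma)/2)\le\tan\phi_0$. Lemma~\ref{l:cycle} and Proposition~\ref{p:trig} now give
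\[
\angle(V_0\hat x_0,V_2(u')\hat x_2)\le\alpha_0+\gamma+\phi\le2\chi .\qedhere
\]
\end{proof}

For these three points, let $\mathcal K(\omega)$ be the set of all tuples
\[
\big(H'(x_j),\ H'(x_j)x_j-H(x_j)\big)_{j=0,1,2},
\]
where $H:B(0,R)\subset\R^3\to\R^4$ is smooth, vanishes near $0$ and satisfies \eqref{eq:M} on $B(0,R)$.

\begin{lemma}\label{l:interp}
The tuple $(Z_j,E_j)_{j=0,1,2}$ of Lemma~\ref{l:rays} belongs to the closure of $\mathcal K(\omega)$.
\end{lemma}
\begin{proof}
Put $\ell(u)=u\omega'(u)$. Suppose that $g$ is smooth, vanishes near $0$ and satisfies
\begin{equation}\label{eq:g}
\|g'(x)\|\le\ell(\|x\|).
\end{equation}
Then $H(x)=\int_0^1g(sx)s^{-2}ds$ satisfies \eqref{eq:M}, because $H'(x)-H'(\tau x)=\int_\tau^1g'(sx)s^{-1}ds$. Also
\[
H'(x)x-H(x)=g(x),\qquad H'(x)=\int_0^{\|x\|}g'(u\hat x)\,\frac{du}u .
\]
By bounded convergence, it suffices to find a sequence of such $g$ along which $g(x_j)\to E_j$ and $g'(u\hat x_j)\to\ell(u)V_j(u)$ in measure on $[0,\|x_j\|]$.

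\emph{Step 1: a Lipschitz map with the right values on the rays.} Define unit speed curves $\Gamma_j$ by
\[
\Gamma_j(\varepsilon(u))=\int_0^usV_j(s)\hat x_j\,d\omega(s),\qquad0\le u\le\|x_j\|.
\]
By item {\bf i} of Lemma~\ref{l:rays},
\[
\|\Gamma_0(s)-\Gamma_2(s')\|^2\le s^2+s'^2-2ss'\cos2\chi=|s-s'e^{2i\chi}|^2 .
\]
Lemma~\ref{l:K} gives a $1$-Lipschitz map $\Gamma:\C\to\R^4$ with $\Gamma(s)=\Gamma_0(s)$ and $\Gamma(se^{2i\chi})=\Gamma_2(s)$. Extend $\Gamma_1$ to $[0,\infty)$ by its final value.

Let $\delta(x)$ be the angular distance from $\hat x$ to the shorter great circle arc joining $\hat x_0$ and $\hat x_2$. When $\delta(x)<\pi/4$, let $\varphi(x)\in[0,\chi]$ be the arc length from $\hat x_0$ to the nearest point of this arc. Let $\delta_1(x)=\angle(x,x_1)$. The arc is farther than $\pi/2$ from $\hat x_1$, so the first two cases below are disjoint:
\[
g_*(x)=\begin{cases}
\Gamma\big(\varepsilon(\|x\|)\cos(2\delta)\,e^{2i\varphi}\big),&\delta(x)<\pi/4,\\
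\Gamma_1\big(\varepsilon(\|x\|)\cos(2\delta_1)\big),&\delta_1(x)<\pi/4,\\
0,&\text{otherwise}.
\end{cases}
\]
This map is locally Lipschitz, and $g_*(u\hat x_j)=\Gamma_j(\varepsilon(u))$.

Near almost every point of the first region, either $\delta$ and $\varphi$ are latitude and longitude, or $\varphi$ is constant. Hence $\hat x$, $\nabla\delta$ and $\nabla\varphi$ are pairwise orthogonal, $\|\nabla\delta\|=1/\|x\|$ and $\|\nabla\varphi\|\le1/(\|x\|\cos\delta)$. By \eqref{eq:eps}, $\varepsilon'=\ell$ almost everywhere and $2\varepsilon(u)/u\le\ell(u)$. So the vectors $\nabla(\varepsilon\cos2\delta)$ and $2\varepsilon\cos(2\delta)\nabla\varphi$ are orthogonal and have norm at most $\ell(\|x\|)$. Up to a rotation, they are the rows of the derivative of the argument of $\Gamma$. The second region is handled in the same way. Thus $g_*$ satisfies \eqref{eq:g} almost everywhere, and it is $\ell(u)$-Lipschitz on $B[0,u]$.

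\emph{Step 2: smoothing.} Let $\pi_k(x)=\min\{(\|x\|-2/k)_+,\,t\}\,\hat x$, which is $1$-Lipschitz. Let $g_k$ be the convolution of $g_*\circ\pi_k$ with a mollifier supported in $B(0,1/k)$. Then $g_k$ is smooth, vanishes near $0$ and satisfies \eqref{eq:g}. Also $g_k\to g_*$ uniformly on $B[0,t]$. Therefore $g_k'(u\hat x_j)\hat x_j\to\ell V_j\hat x_j$ weakly in $L^2(0,\|x_j\|)$. The convergence is strong, because $\|g_k'(u\hat x_j)\hat x_j\|\le\ell(u)=\|\ell(u)V_j(u)\hat x_j\|$.

\emph{Step 3: the transversal derivatives.} Fix $\eta>0$. Mollifying $\ell V_j$ over points to the left of $u$, we obtain a smooth $Y_j$ with $\|Y_j\|\le\ell$, and with $\|Y_j-\ell V_j\|<\eta$ outside a set of measure $\eta$. Choose $k>1/\eta$ so large that each open set
\[
O_j=\{u\in(0,\|x_j\|):\ \|[Y_j(u)-g_k'(u\hat x_j)]\hat x_j\|<\eta\,\ell(u)\}
\]
omits a set of measure less than $\eta$. Choose a smooth $\vartheta_j$, with values in $[0,1]$ and compact support in $O_j$, equal to $1$ outside a subset of $[0,\|x_j\|]$ of measure $2\eta$. Put
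\[
W_j(u)=\vartheta_j(u)\,[Y_j(u)-g_k'(u\hat x_j)]\,(I-\hat x_j\hat x_j^T).
\]
For $s\in[0,1]$, the matrix $g_k'(u\hat x_j)+sW_j(u)$ is within $\eta\ell(u)$ of a convex combination of $g_k'(u\hat x_j)$ and $Y_j(u)$. So its norm is at most $(1+\eta)\ell(u)$.

Given $d>0$, take a smooth $\varrho:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[d,\infty)$ and satisfies $|s\varrho'(s)|\le d$. (A slowly varying function of $\log s$ will do.) Let $\tilde g$ be the sum of $g_k$ and the three maps
\[
x=u\hat x_j+h\ \longmapsto\ \varrho(\|h\|)W_j(u)h,\qquad h\perp\hat x_j .
\]
For small $d$ their supports are disjoint. On the $j$th support,
\[
\tilde g'(x)=g_k'(u\hat x_j)+\varrho(\|h\|)W_j(u)+O(d),
\]
while $\ell(\|x\|)\ge\ell(u)$ and $\ell(u)$ is bounded away from $0$. Hence $g=\tilde g/(1+2\eta)$ satisfies \eqref{eq:g} when $d$ is small.

Finally, $\tilde g(x_j)=g_k(x_j)$, and $\|\tilde g'(u\hat x_j)-Y_j(u)\|\le\eta\ell(u)$ wherever $\vartheta_j(u)=1$. Letting $\eta\to0$ gives the required sequence.
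\end{proof}

\begin{lemma}\label{l:best}
Statement {\bf b} of Theorem~\ref{th:main} holds.
\end{lemma}
\begin{proof}
Let $\bar\rho<\kappa$. By Propositions~\ref{p:Phi} and \ref{p:Lam}, $r=\Phi^{-1}(\bar\rho)\le\bar\rho<\nu$. We may assume $r'<\nu$.

If $b=0$, then $\Phi=\varepsilon/(1-\omega)$, and \eqref{eq:low} gives $\Phi(\bar\rho)\le\bar\rho$. So $r=\bar\rho=\Phi(r)$. For the function $x\mapsto x-\int_0^x\omega(|u|)\,du$, which is the example of \cite{FGO}, the method exchanges $r$ and $-r$.

Let $b>0$. The results above also apply with $\tau\omega$ in place of $\omega$, where $0<\tau<1$. Denote the corresponding objects by a subscript $\tau$. By Propositions~\ref{p:Phi} and \ref{p:dual}, $\Phi_\tau\to\Phi$ and $\Lambda_\tau\to\Lambda$ pointwise on $(0,\nu)$ as $\tau\to1$. Since $\Lambda>0$ on $(\bar\rho,\nu)$, we have $\limsup\bar\rho_\tau\le\bar\rho<\Phi(r')$. Fix $\tau$ with $\bar\rho_\tau<\min\{\nu,\Phi_\tau(r')\}$.

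Apply Lemmas~\ref{l:rays} and \ref{l:interp} to $\tau\omega$. We obtain points $x_j\in B(0,\nu)$, with $\|x_0\|<r'$, and a tuple $(Z_j,E_j)_j$ in the closure of $\mathcal K(\tau\omega)=\tau\mathcal K(\omega)$. The set $\mathcal K(\omega)$ is convex. It contains a neighborhood of $0$, since any $H$ supported near the three points and small in the $C^2$ norm satisfies \eqref{eq:M}. As $\tau<1$, the tuple is an interior point of $\mathcal K(\omega)$. For large $M$ it therefore stays in $\mathcal K(\omega)$ when $E_0$ is replaced by $E_0+c_0M^{-1}e_4$. Let $H$ realize the modified tuple, and put
\[
\tilde F(x)=be_3+A_Mx+H(x).
\]
This function satisfies \eqref{eq:M}, with $\|\tilde F(0)\|=b$, $\|\tilde F'(0)^\dagger\|=1$ and $\tilde F'(0)^T\tilde F(0)=0$. By \eqref{eq:normal} and item {\bf ii} of Lemma~\ref{l:rays}, its Gauss-Newton sequence is $x_0,x_1,x_2,x_1,x_2,\dots$

In either case, an example $\tilde F$ yields examples $(x,x')\mapsto(\tilde F(x),x',0)$ for all $n\ge3$ and $m>n$. Division by $\beta$ undoes the normalization.
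\end{proof}

\begin{lemma}\label{l:uniq}
Statement {\bf c} of Theorem~\ref{th:main} holds.
\end{lemma}
\begin{proof}
Let $\Theta(t)=\int_0^t\omega(u)\,du=\beta[f(t)+t]$. The function $\Theta(t)[\Theta(t)+2b]/t^2$ is increasing, with limit $bD^+\omega(0)<1$ at $0$. So $\sigma>0$. For $0<t=\|x\|<\sigma$,
\[
\|F(x)\|\ge\|F(0)+Ax\|-\Theta(t)\ge\sqrt{b^2+t^2}-\Theta(t)>b .
\]
If $\sigma<\kappa$, then $\sqrt{b^2+\sigma^2}-\Theta(\sigma)=b$. The function of one variable
\[
x\mapsto(x,b)-\Theta(|x|)\,(\sigma,b)/\sqrt{\sigma^2+b^2}
\]
satisfies the hypotheses and has norm $b$ at $x=\sigma$.
\end{proof}

\begin{remark}
The radius $r$ remains optimal if $x_*$ is required to be a global minimizer. Indeed, let $\bar\rho<\kappa=R$. If $\sigma<R$, the last example has a stationary point in $(0,\sigma)$ by Rolle's theorem, and Lemma~\ref{l:desc} excludes such a point from $(0,\bar\rho)$. So $\bar\rho<\sigma$ in all cases. For $\tau$ near $1$, the sequence of Lemma~\ref{l:best} lies in $B(0,\sigma)$, and we may take this ball as the domain.
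\end{remark}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\begin{proof}
We have $\kappa>0$ because $\Omega$ is open. By Propositions~\ref{p:Phi} and \ref{p:Lam}, the constants $\bar\rho$, $\bar r$ and $r$ are positive.

Let $\|x_0\|<r$. Lemma~\ref{l:first} gives $\|Ax_1\|\le\Phi(\|x_0\|)<\bar r$. The compact set $\{x:\|Ax\|\le\|Ax_1\|\}$ is contained in $B(0,\bar r)$. On it $G_F$ is continuous, and by Lemma~\ref{l:desc} and $G_F(0)=0$ it is mapped into itself. So the sequence is well defined and stays in $B(0,\bar r)$, and $\|Ax_k\|$ is nonincreasing for $k\ge1$. Every accumulation point $\bar x$ then satisfies $\|AG_F(\bar x)\|=\|A\bar x\|$, and Lemma~\ref{l:desc} forces $\bar x=0$. Hence $x_k\to0$. Inequality \eqref{eq:rate} is Lemma~\ref{l:first}. This proves {\bf a}. Statements {\bf b} and {\bf c} are Lemmas~\ref{l:best} and \ref{l:uniq}.
\end{proof}

\section{Special cases}\label{sec:sp}
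We return to the original normalization and apply the theorem to the two majorant functions considered in \cite{FGO}. In both cases $F'(x_*)$ has full rank and $F'(x_*)^TF(x_*)=0$.

\subsection{Convergence result for Lipschitz condition}
Here the optimal radius can be enclosed between elementary expressions.

\begin{theorem}\label{th:lip}
Let $R=\infty$ and $K>0$. Suppose that $h:=c\beta^2K<1$ and
\begin{equation}\label{eq:lip}
\|F'(x)-F'(x_*+\tau(x-x_*))\|\le K(1-\tau)\|x-x_*\|,\qquad x\in B(x_*,\kappa),\ \tau\in[0,1].
\end{equation}
Then Theorem~\ref{th:main} applies with $f(t)=Kt^2/2-t$, and
\[
\min\Big\{\kappa,\ \frac{\sqrt{25-24h}-1}{6\beta K}\Big\}\le r\le\bar\rho\le\frac{2(\sqrt{5-4h^2}-h)}{5\beta K},\qquad\sigma=\min\Big\{\kappa,\ \frac{2\sqrt{1-h}}{\beta K}\Big\}.
\]
In particular, when $\bar\rho<\kappa$, the optimal radius satisfies $\beta Kr=2(1-h)+O((1-h)^2)$ as $h\to1$.
\end{theorem}
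\begin{proof}
With $s=\beta Kt$ we have $\omega=s$, $\varepsilon=ts/2$ and $b\omega=ht$. By \eqref{eq:simple}, $\Phi(t)<t$ when $3s^2+s<2(1-h)$. With Remark~\ref{r:comp}, this gives the lower bound. The control $a=1$, $q=i$ gives
\[
\Lambda(t)\ge t\,\big(s/2-|\sqrt{1-s^2}-h|\big).
\]
The right side vanishes at $s=\frac25(\sqrt{5-4h^2}-h)\in(0,1)$, which gives the upper bound. The inequality defining $\sigma$ is $s^2/4+h<1$. The last statement follows by expanding both bounds at $h=1$.
\end{proof}

\begin{remark}
For large $\kappa$, the radius of \cite{FGO} is $(2-2\sqrt2h)/(3\beta K)$. At $h=1/2$ this is about $0.195/(\beta K)$, whereas $r>0.434/(\beta K)$. For $1/\sqrt2\le h<1$ the theorem of \cite{FGO} does not apply.
\end{remark}

\subsection{Convergence result under Smale's condition}
\begin{theorem}
Let $F$ be analytic, and suppose that
\[
0<\gamma:=\sup_{k\ge2}\big\|F^{(k)}(x_*)/k!\big\|^{1/(k-1)}<\infty,\qquad2c\beta^2\gamma<1 .
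\]
Then Theorem~\ref{th:main} applies with $R=1/\gamma$ and
\[
\omega(t)=\beta\big[(1-\gamma t)^{-2}-1\big],\qquad\varepsilon(t)=\beta\gamma t^2/(1-\gamma t)^2 .
\]
\end{theorem}
\begin{proof}
Take $f(t)=t/(1-\gamma t)-2t$. As in \cite[Section 3.2]{FGO}, the Taylor series at $x_*$ gives $\|F''(x)\|\le f''(\|x-x_*\|)$ on $B(x_*,\kappa)$. Integration along rays gives \eqref{eq:MH}. Conditions {\bf h1} and {\bf h2} are clear, and {\bf h3} holds because $f''(0)=2\gamma$.
\end{proof}

\begin{remark}
Optimality in Theorem~\ref{th:main} refers to the class of all functions satisfying \eqref{eq:MH}, and for $c>0$ our example needs $n\ge3$. We do not claim that $r$ is optimal for $c>0$ when $n\le2$. Nor do we claim it within the smaller classes of functions that satisfy Smale's condition, or whose derivative is Lipschitz between all pairs of points.
\end{remark}

\end{document}
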